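# How Soon Are the Right Actions Added? Optimal State Selection in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning system that asks a human for new actions must decide at which states to ask. The existing guarantee for this problem says that Expected Local Improvement (ELI) eventually collects a near-optimal set of actions, under a Bayesian and a structural assumption. We replace it with a finite-time guarantee that needs neither assumption. Our selector, Covering Price Selection (CPS), competes with a clairvoyant who knows what the human would answer at every state. When it has time to test actions between queries, its competitive ratio is given by a covering linear program. In every environment, no selector has a smaller ratio against humans who may react to its queries. Two polynomial-time versions have matching lower bounds even when the answers are fixed in advance. We also strengthen the guarantee for ELI itself, removing the Bayesian assumption and determining its worst-case dependence on the number of actions needed per state, up to logarithms.

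## 1 Introduction

Suppose a tutoring system distinguishes ten thousand situations a student can be in, and a teacher has time to write twenty new hints a day. Perhaps fifty well-placed hints would repair most of the system's failures. A promise that those hints will be requested eventually is of little use to the teacher, who wants to know whether it will take a week or several years.

Mandel et al. (2017) formulated this as a problem of selecting states, and proposed ELI to solve it. Their *non-starving lemma* (Lemma 1 there) says that ELI eventually collects an $\epsilon$-optimal set of actions. It assumes that $N_\epsilon$ actions per state suffice, that those actions are drawn from ELI's Dirichlet prior conditioned on a class of positive probability, and that every state has two outcomes with the same successor and different rewards. It gives no rate. Simply cycling through the $S$ states succeeds within $SN_\epsilon$ queries, and we know of no result that determines how much better a selector can do.

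We answer this question by comparing the selector with the best allocation of queries in hindsight. Let $\mathrm{OPT}(v)$ be the number of queries a clairvoyant would need to reach value $v$. We show that CPS comes within $\epsilon$ of $v$, up to an arbitrarily small estimation error, after $\Gamma^*\cdot\mathrm{OPT}(v)$ queries (Theorem 1). The constant $\Gamma^*$ depends on the environment and on $\epsilon$, and it is exactly optimal in every environment against experts who may react to the queries (Theorem 2). It never exceeds $S$ and can be independent of $S$. Theorem 3 gives efficient versions.

We then return to ELI. With prior parameter $c$, it needs $\widetilde\Theta(N^{1+1/c})$ queries in the worst case to collect $N$ actions per state, other parameters being fixed (Theorem 4). The upper bound holds for fixed environments and implies the non-starving lemma.

## 2 Problem Setup

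We use the outcome model of Mandel et al. (2017). There is a set $\mathcal S$ of $S$ states, a finite outcome set $\mathcal O$, and a horizon $\tau$. The agent knows the start distribution, the successor function $T(s,o)$ and the reward function $R(s,o)\ge0$. Rewards are scaled so that any $\tau$ consecutive steps earn at most 1.

An action at $s$ is a distribution over outcomes, unknown to the agent, and each play gives an independent draw from it. It lies in a known polytope $\mathcal P_s$. In the original model $\mathcal P_s$ is the whole simplex. Every state begins with at least one action, and these initial actions are part of the environment. A *menu* $\mathcal A$ gives each state a finite set $\mathcal A_s\subseteq\mathcal P_s$ that includes its initial actions. We write $V(\mathcal A)$ for the optimal expected return with this menu.

The expert has an infinite list of actions for each state, and the $i$th query at $s$ adds the $i$th entry of that list. Any state may be queried. An *oblivious* expert fixes the lists in advance. A *reactive* expert may rewrite entries that have not yet been revealed. The expert may also volunteer extra actions between episodes. Our upper bounds hold for all lists consistent with the answers given, so they cover random, improving and poor experts alike.

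For an *allocation* $n\in\{0,1,\dots\}^{\mathcal S}$, let $V[n]$ be the value obtained by adding the first $n_s$ list entries to the initial actions at each $s$. Thus
$$\mathrm{OPT}(v)=\min\{\|n\|_1:V[n]\ge v\}.$$
Let $V_k$ be the value of the menu held just before query $k$. It is nondecreasing in $k$.

A *penalty* is a nondecreasing, left-continuous function $\phi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. The loss against $n$, with estimation tolerance $\eta\ge0$, is
$$L_\eta(n)=\sum_{k\ge1}\phi\big(V[n]-V_k-\eta\big).$$
A run on which the agent stops making queries is assigned infinite loss. Two penalties are of particular interest. With $\phi_\epsilon(z)=\mathbf 1[z>\epsilon]$, the loss is the number of queries used to reach $V[n]-\epsilon-\eta$. With $\phi_{\rm lin}(z)=\max(z,0)$, it is the cumulative shortfall. We seek the smallest $\rho$ for which a selector can ensure $L_\eta(n)\le\rho\|n\|_1$ for all $n$.

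## 3 Related work

**Discovering and Adding Actions** Besides Mandel et al. (2017), the closest reinforcement learning (RL) model is that of Halpern, Rong, and Saxena (2010), in which a special action reveals new actions with known probabilities. They characterize when near-optimal play can be learned, and when this takes polynomial time, but do not compete with the best allocation of effort among states. Xu et al. (2025) study when to pay for an action tailored to the current context. Chandak et al. (2020) and Papadimitriou and Peng (2023) study learning and planning when new actions arrive from outside. Bae (2026) allocates repeated attempts among independent problems. Our states are not independent, since a new action at one changes what the others are worth.

**Priced Information** Our closest technical relatives concern evaluating a function whose inputs are costly to read (Charikar et al. 2002). The idea of spreading payments according to a covering linear program is due to Cicalese and Laber (2008). Cicalese and Milanič (2008) obtain exact competitive ratios for monotone Boolean functions with value-dependent costs. Nadimpalli, Qiao, and Rubinfeld (2025) treat unknown costs by investing in variables in proportion to their influences. In those problems a variable is read once and is then settled. Here a state can improve indefinitely, its improvements are observed only through episodes, and we compete with all budgets at once.

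**Other Tools** Our linear program has the form used for the cost of stability of a cooperative game (Bachrach et al. 2009). Theorem 3(a) adapts Nisan's (1991) argument that sensitivity equals certificate complexity for monotone functions. Theorem 3(b) uses a state-based form of coverability (Xie et al. 2023). The estimation step is standard: it combines known and unknown actions (Kearns and Singh 2002; Brafman and Tennenholtz 2002) with optimistic confidence sets (Jaksch, Ortner, and Auer 2010).

## 4 Covering Price Selection (CPS)

Three features of the problem shape the method.

- Gains do not add. If a path is blocked at two states, a perfect action at either one alone is worthless.
- With an arbitrary expert, a useless answer says nothing about the next answer.
- Some existing actions cannot be tested, because their states are not yet reachable.

The first feature leads us to consider sets of states. For $X\subseteq\mathcal S$, form $\mathcal A^X$ by adding the vertices of $\mathcal P_s$ at every $s\in X$. A Bellman backup is linear in the outcome distribution, so these vertices are as good as the whole polytope. The most that can be gained by adding actions only in $X$ is therefore
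$$G_{\mathcal A}(X)=V(\mathcal A^X)-V(\mathcal A).$$
Call a price vector $x\in[0,\infty)^{\mathcal S}$ *valid* for $\mathcal A$ if
$$x(X):=\sum_{s\in X}x_s\ \ge\ \phi\big(G_{\mathcal A}(X)\big)\qquad\text{for every }X\subseteq\mathcal S. \tag{1}$$
Let $\Gamma_\phi(\mathcal A)$ be the least total $\|x\|_1$ of a valid vector. Define
$$\Gamma^*_\phi=\sup_{\mathcal A}\Gamma_\phi(\mathcal A),\qquad 
\Pi^*_\phi=\sup_{\mathcal A}\sum_s\phi\big(G_{\mathcal A}(\{s\})\big),$$
where $\mathcal A$ ranges over menus. The singleton constraints and the constant vector $\phi(1)$ give $\Pi^*_\phi\le\Gamma^*_\phi\le S\phi(1)$.

This explains the preference of Mandel et al. for local over global improvement. Take the linear penalty. The global gains $G_{\mathcal A}(\{s\})$ need not be valid prices, as the twice-blocked path shows. In contrast, let $V(s,t)$ be the optimal value at step $t$ and let $V_{\max}(s,t)=\max_o[R(s,o)+V(T(s,o),t+1)]$. The local gaps $\sum_t(V_{\max}(s,t)-V(s,t))$ underlying ELI are valid. To see this, write $G_{\mathcal A}(X)$ as the expected sum of the advantages, relative to $V$, of an optimal policy for $\mathcal A^X$. An advantage is at most zero outside $X$ and at most $V_{\max}(s,t)-V(s,t)$ inside it. These prices can be far from the cheapest, however.

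### Pricing with unknown actions

Fix $\eta,\delta\in(0,1)$ and number the actions $j=1,2,\dots$ in order of arrival. Set
$$r=\frac{\eta}{8\tau},\qquad m_j=\left\lceil\frac{|\mathcal O|+\ln(2j^2/\delta)}{2r^2}\right\rceil .$$
Action $j$ becomes *known* after $m_j$ plays. Let $\hat p_j$ be the empirical distribution of those plays. For a known action at $s$, let $C_j$ be the set of points of $\mathcal P_s$ within total variation distance $r$ of $\hat p_j$. If the action is unknown, or this set is empty, put $C_j=\mathcal P_s$.

The *optimistic menu* $\widetilde{\mathcal A}$ replaces each action $j$ by the vertices of $C_j$, each labeled $j$. A backup over $C_j$ is a small linear program, so the vertices need not be listed. A policy for $\widetilde{\mathcal A}$ can be executed in the real environment by playing its labels.

The agent is *ready* if no policy uses an unknown label with probability above $\eta/2$ in $\widetilde{\mathcal A}$. Dynamic programming decides this. When the agent is not ready, an *exploratory episode* executes a policy maximizing that probability. Readiness does not require testing unreachable actions.

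Finally, let $\mu_{\mathcal A}(s)$ be the largest probability with which a policy for $\mathcal A$ acts at $s$ during an episode.

**Proposition 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties, where $\mathcal A$ is the menu currently held.*

*(a) On $\mathcal E$, every action $j$ lies in $C_j$ at all times, and $\Gamma_\phi(\widetilde{\mathcal A})\le\Gamma^*_\phi$.*

*(b) On $\mathcal E$, whenever the agent is ready, $V(\widetilde{\mathcal A})\le V(\mathcal A)+\eta$ and $\mu_{\widetilde{\mathcal A}}(s)\le\mu_{\mathcal A}(s)+\eta$ for all $s$.*

*(c) If $E_M$ counts the exploratory episodes run while at most $M$ actions are held, then $\mathbb E[E_M\mathbf 1_{\mathcal E}]\le4Mm_M/\eta$.*

*Proof.* Let $\mathcal E$ be the event that every known action is within distance $r$ of its estimate. By Hoeffding's inequality and a union bound over subsets of $\mathcal O$, it fails with probability at most
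$$\sum_j2^{|\mathcal O|}e^{-2m_jr^2}\le\sum_j\frac{\delta}{2j^2}<\delta .$$
On $\mathcal E$, each true action is a convex combination of optimistic ones. Adding the true actions to $\widetilde{\mathcal A}$ therefore gives a menu with the same value and the same gains. This proves (a).

Suppose all current estimates are accurate, and couple the optimistic and real runs of a policy step by step. While they agree and use known labels, their outcome distributions differ by at most $2r$. Except with probability $2r\tau=\eta/4$, they agree until an unknown label is chosen or the episode ends. If the agent is ready, the entire runs thus agree with probability at least $1-3\eta/4$. This proves (b).

If the agent is not ready, the same coupling shows that an exploratory episode plays an unknown action with conditional probability at least $\eta/4$. The first $M$ actions can be played while unknown at most $Mm_M$ times in total. Summing over exploratory episodes that begin with accurate estimates proves (c). ∎

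So, if the human is willing to wait, the agent can be ready at every query, at an expected cost of polynomially many episodes.

### Turning prices into queries

CPS keeps a credit $w_s\in[0,1]$ for each state, initially zero. If it must select a state when it is not ready, it takes the next state in a fixed cycle and leaves the credits unchanged. At a ready query it does the following.

1. Compute valid prices $x$ for $\widetilde{\mathcal A}$ of least total. Set $q=x/\|x\|_1$, or let $q$ be uniform if $x=0$.
2. Let $h=\min_{s:q_s>0}(1-w_s)/q_s$, and add $hq_s$ to every $w_s$.
3. Select a state with credit 1, breaking ties in a fixed order, and reset its credit to zero.

**Theorem 1. (Finite-time non-starving)** *For every environment, penalty, expert, RL algorithm and timing of queries, with probability at least $1-\delta$ CPS satisfies the following for all allocations $n$ simultaneously.*

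*(a) The ready queries satisfy*
$$\sum_{k\ \rm ready}\phi\big(V[n]-V_k-\eta\big)\le\Gamma^*_\phi\,\|n\|_1 .$$
*If step 1 uses any other valid prices, the bound holds with $\Gamma^*_\phi$ replaced by the supremum of the totals $\|x\|_1$ actually used.*

*(b) At most $S\|n\|_\infty$ of the other queries have $V_k<V[n]$.*

*In particular, if every query is ready, then $L_\eta(n)\le\Gamma^*_\phi\|n\|_1$. If outcome distributions are revealed when actions arrive, CPS run on the true menu achieves this with $\eta=\delta=0$.*

*Proof.* Work on $\mathcal E$ and fix $n$. Index the ready queries by $i$, and write $k_i,x^i,q^i,h_i$ for the corresponding query number, prices, proportions and step. Let $B=\sup_i\|x^i\|_1$. For least-total prices, Proposition 1(a) gives $B\le\Gamma^*_\phi$. Put
$$y_i=\phi(V[n]-V_{k_i}-\eta).$$

Let $X_i$ be the set of states $s$ queried fewer than $n_s$ times before query $k_i$. Outside $X_i$, the agent already holds every action that the allocation $n$ provides. Proposition 1(a) and (b) give
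$$V[n]\le V(\widetilde{\mathcal A}^{X_i})\le V_{k_i}+\eta+G_{\widetilde{\mathcal A}}(X_i).$$
The agent does not know $X_i$, but (1) holds for every set. Hence
$$y_i\le x^i(X_i)\le B\,q^i(X_i). \tag{2}$$

Consider the first $I$ ready queries and a state $s$. At the last of these with $s\in X_i$, the credit of $s$ has previously been reset at most $n_s-1$ times, and it is at most 1 after step 2. So $s$ receives total credit at most $n_s$ while it belongs to $X_i$. Summing over states and using (2),
$$\sum_{i\le I}h_iy_i\le B\sum_{i\le I}h_i\,q^i(X_i)\le B\|n\|_1. \tag{3}$$

It remains to remove the weights $h_i$. Each ready query adds total credit $h_i$ and removes 1. Thus $W_i=\sum_{j\le i}(h_j-1)$ is the total credit remaining, which is nonnegative. Since $y_i$ is nonnegative and nonincreasing, summation by parts gives
$$\sum_{i\le I}(h_i-1)y_i=\sum_{i<I}W_i(y_i-y_{i+1})+W_Iy_I\ge0 .$$
Together with (3), and letting $I$ grow, this proves (a).

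For (b), after $S\|n\|_\infty$ steps of the cycle, every state $s$ has been queried at least $n_s$ times. With revealed distributions, use the same proof with $\widetilde{\mathcal A}=\mathcal A$. ∎

With the linear penalty, whatever the RL algorithm and timing,
$$V_k\ge V[n]-\epsilon-\eta\qquad\text{once}\qquad k>\Gamma^*_{\phi_{\rm lin}}\|n\|_1/\epsilon+S\|n\|_\infty .$$
So CPS is non-starving to accuracy $\eta$ under none of the three earlier assumptions. The last term disappears if the human waits for readiness.

The proof also permits any chosen queries to be handed to the cycle. Handing over every second query retains, up to a factor of two, both our bound on the number of queries and the $SN_\epsilon$ bound for cycling. The latter applies to the value of every state.

### The constant cannot be improved

The next bounds hold even for randomized selectors that know the environment and see each action's distribution on arrival.

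**Theorem 2. (Optimality in every environment)** *Fix an environment and a penalty.*

*(a) If $0\le\rho<\Gamma^*_\phi$, there are $\eta>0$ and a reactive expert such that every selector, on every run, has $L_\eta(n)>\rho\|n\|_1$ for some $n$.*

*(b) If $0\le\rho<(1-\delta)\Pi^*_\phi$, there is $\eta>0$ such that, for every selector, some oblivious expert and allocation $n$ give $L_\eta(n)>\rho\|n\|_1$ with probability greater than $\delta$.*

*Proof.* Given a menu $\mathcal A$, let $d$ bound both the sizes $|\mathcal A_s|$ and the numbers of vertices of the $\mathcal P_s$. The *base lists* cycle through $\mathcal A_s$ at each $s$. While only base entries have been revealed, $V_k\le V(\mathcal A)$.

(a) Choose $\mathcal A$ with $\Gamma_\phi(\mathcal A)>\rho$, and put $\psi(X)=\phi(G_{\mathcal A}(X)-\eta)$. Let $\Gamma'$ be the least total of a nonnegative vector satisfying $x(X)\ge\psi(X)$ for all $X$. Adding $\max_X[\phi(G_{\mathcal A}(X))-\psi(X)]$ to every coordinate makes such a vector valid. By left-continuity this amount tends to zero with $\eta$, so we can fix $\eta>0$ with $\Gamma'>\rho$. Choose $K$ with $\rho(1+2dS^2/K)<\Gamma'$.

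The expert answers the first $K$ queries from the base lists. Suppose $k_s$ of them were at $s$. The expert then writes the vertices of $\mathcal P_s$ into positions $k_s+d+1,\dots,k_s+2d$ of each list, with repetitions if necessary, and makes no further change.

For nonempty $X$, let $n^X$ allocate $k_s+2d$ queries to each $s\in X$ and $d$ to every other state. Then $V[n^X]=V(\mathcal A^X)$, so
$$L_\eta(n^X)\ge K\psi(X),\qquad \|n^X\|_1\le\sum_{s\in X}(k_s+2dS).$$
If $L_\eta(n^X)\le\rho\|n^X\|_1$ for every such $X$, the vector $x_s=\rho(k_s+2dS)/K$ satisfies all the constraints defining $\Gamma'$. Its total is $\rho(1+2dS^2/K)<\Gamma'$, a contradiction.

(b) Choose $\mathcal A$ and $\eta>0$ such that the numbers $g_s=\phi(G_{\mathcal A}(\{s\})-\eta)$ have a sum $g$ with $(1-\delta)g>\rho$. For large $M$, consider the pairs $(s,i)$ with $d<i\le g_sM$. There are at least $gM-S(d+1)$ of them.

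For each pair, define an oblivious expert by writing the vertices of $\mathcal P_s$ into positions $i,\dots,i+d-1$ of the base list at $s$. Allocating $i+d-1$ queries to $s$ and $d$ elsewhere costs at most $i+dS$ and attains $V(\mathcal A^{\{s\}})$.

Let $\kappa_{s,i}$ be the index of the $i$th query at $s$ when the selector faces the base lists, or infinity if there is none. With shared randomness, the base and modified runs coincide until that query is answered. The modified run therefore has loss at least $g_s\kappa_{s,i}$.

If the claim fails, then for each pair, with probability at least $1-\delta$,
$$\kappa_{s,i}\le\frac{\rho(i+dS)}{g_s}\le\rho M+b,\qquad b=\frac{\rho dS}{\min_{s:g_s>0}g_s}.$$
On any base run, the finite $\kappa_{s,i}$ are distinct positive integers, so at most $\rho M+b$ of them obey this bound. Taking expectations gives $(1-\delta)(gM-S(d+1))\le\rho M+b$, which is false for large $M$. ∎

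If the selector is a deterministic function of the revealed actions, the counts $k_s$ in (a) can be predicted, and an oblivious expert suffices.

### Prices in polynomial time

Program (1) has $2^S$ constraints, but Theorem 1 allows any valid prices. Call $s$ *pivotal* for $\mathcal A$ if $G_{\mathcal A}(\{s\})>0$. Then $\chi=\Pi^*_{\phi_0}$ is the largest number of states pivotal for a single menu. Also define the *coverability* $\Lambda(\mathcal A)=\sum_s\mu_{\mathcal A}(s)$.

**Theorem 3. (Efficient selection)** *Suppose every query is ready. Each of (a) and (b) holds with probability at least $1-\delta$ for a version of CPS that computes its prices with at most $S+1$ dynamic programs.*

*(a) Every attainable target $v$ is reached to within $\eta$ after at most $\chi\cdot\mathrm{OPT}(v)$ queries. Moreover $\Gamma^*_{\phi_0}=\chi$. In every environment, this ratio is optimal up to the factor $1-\delta$ in the sense of Theorem 2(b), even for randomized selectors and oblivious experts.*

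*(b) Let $\eta\le1/S$, and suppose the menus actually held have coverability at most $\Lambda$. For all attainable $v$ and all $\epsilon>0$, the value $v-\epsilon-\eta$ is reached after at most $(\Lambda+1)\,\mathrm{OPT}(v)/\epsilon$ queries. The selector need not know $\Lambda$, $v$ or $\epsilon$.*

*(c) For every integer $\Lambda\ge2$ and $\epsilon\in(0,1)$, there is an environment in which every menu has coverability $\Lambda$ and $\Pi^*_{\phi_\epsilon}\ge\Lambda/(4\epsilon)$. Thus (b) is optimal up to a constant factor, again for randomized selectors and oblivious experts.*

*Proof.* (a) Given a menu $\mathcal A$, start with $Z=\emptyset$. Scan the states once, adding $s$ whenever $G_{\mathcal A}(Z\cup\{s\})=0$. At the end $G_{\mathcal A}(Z)=0$, and by monotonicity every state outside $Z$ is pivotal for $\mathcal A^Z$. So at most $\chi$ states lie outside $Z$.

Every set with positive gain contains a state outside $Z$. The indicator of $\mathcal S\setminus Z$ is therefore valid for $\phi_0$, and $\Gamma^*_{\phi_0}\le\chi=\Pi^*_{\phi_0}$. On $\mathcal E$ the same construction applies to $\widetilde{\mathcal A}$, which has the gains of a menu. Now apply Theorems 1 and 2(b).

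(b) Take an optimal policy for $\mathcal A^X$ and replace its choices in $X$ by actions of $\mathcal A$. The two policies can be coupled to agree until they first act in $X$, which happens with probability at most $\sum_{s\in X}\mu_{\mathcal A}(s)$. Returns lie in $[0,1]$, so this sum bounds $G_{\mathcal A}(X)$.

Thus $x=\mu_{\widetilde{\mathcal A}}$ is valid for $\widetilde{\mathcal A}$ under $\phi_{\rm lin}$. Its total is at most $\Lambda+1$ by Proposition 1(b). Apply Theorem 1 to an allocation attaining $\mathrm{OPT}(v)$. Each query with $V_k<v-\epsilon-\eta$ contributes more than $\epsilon$ to the loss.

(c) Let $\tau=2$, $m=\Lambda-1$ and $b=\lceil1/\epsilon\rceil-1$. The start state has $m$ initial actions, and its polytope is their convex hull. The $i$th pays nothing and leads to a uniformly random leaf in the $i$th of $m$ disjoint groups of $b$ leaves. Every menu has coverability $1+m$.

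A leaf has two outcomes, paying 0 and 1, and any mixture of them is allowed. Both lead back to the start state. Its initial action always pays 0. For the initial menu, each leaf alone has gain $1/b>\epsilon$. Hence $\Pi^*_{\phi_\epsilon}\ge mb\ge(\Lambda/2)\cdot1/(2\epsilon)$. ∎

## 5 Comparisons

We now compare CPS with ELI analytically. At each query, the main version of ELI draws $J$ fresh samples from the posterior of every action, using independent Dirichlet priors with all parameters equal to $c$. Our arguments apply whether or not the samples are shared between time steps. It computes values $\hat V$ by maximizing over the sampled actions, computes $\hat V_{\max}$ from $\hat V$ as in Section 4, and selects a state maximizing
$$\frac1{|\mathcal A_s|+2}\sum_{t=1}^{\tau}\big(\hat V_{\max}(s,t)-\hat V(s,t)\big). \tag{4}$$
Here repeated actions are counted separately.

**Many unimportant states** Let $\tau=1$, with two outcomes paying 0 and 1. One state has start probability $1/2$, and the others share the remainder. Every action succeeds with probability $1/4$, except the $N$th list entry at the common state, which succeeds with probability $3/4$. Even with exact values, (4) always selects a state with the fewest actions. So ELI needs more than $S(N-1)$ queries to find the good action.

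The start distribution is a valid price vector for every menu, giving $\Gamma^*_{\phi_{\rm lin}}\le1$. Until the good action arrives, the shortfall is $1/4$. With $\eta\le1/8$ and ready queries, CPS therefore needs at most $8N$ queries, whatever $S$ is.

**A long corridor** Suppose that each of $\tau$ states in a row either advances the agent or drops it into a sink, and only the last advance pays 1. Coverability can be as large as $\tau$, but $\Gamma^*_{\phi_{\rm lin}}\le1$.

Indeed, let $p_s$ be the best available probability of advancing from $s$, and let $P=\prod_sp_s$. If some $p_s=0$, a price of 1 on that state is valid. If $P=1$, all gains vanish. Otherwise take $x_s=\ln p_s/\ln P$. These prices sum to 1, and convexity gives
$$G_{\mathcal A}(X)=P^{1-x(X)}-P\le x(X).$$
So optimal prices can improve on the coverability bound by a factor of the horizon.

**The rate of ELI** Finally, we make the non-starving lemma quantitative. We count initial and volunteered actions among a state's first $N$ actions.

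**Theorem 4. (Sharp rate for ELI)**

*(a) Suppose every state has two outcomes with the same successor and rewards differing by at least $\Delta>0$. Suppose each of its first $N$ actions gives the worse of these outcomes probability at least $\theta>0$. Put*
$$D=|\mathcal O|+\frac2\theta\Big(1+\frac1c\ln\frac{2SN}\delta\Big),\qquad H=\frac{eD\tau(N+2)(2NJ)^{1/c}}{\Delta}.$$
*For every RL algorithm and timing, with probability at least $1-\delta$, every state holds at least $N$ actions after $K=\lceil4SH+4\ln(2/\delta)\rceil$ queries by ELI.*

*(b) Fix $c$ and $J$. For all large $N$, there is a two-state instance with $\tau=\Delta=1$ and $\theta=1/4$ that satisfies the assumptions of the non-starving lemma with $N_\epsilon=N$. For some RL algorithm and timing, with probability at least $1/2$, ELI remains at least $1/6$ below optimal on it for $\Omega\big(N^{1+1/c}/(\ln N)^{1/c}\big)$ queries.*

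Under the assumptions of the non-starving lemma, the first $N_\epsilon$ actions have full support almost surely. Conditioning on them and letting $\delta\to0$ in (a) recovers that lemma.

*Proof.* (a) Consider one of the first $N$ actions at some state. Let $b_m$ count the worse outcome in its first $m$ plays. The process $\exp(m\theta/2-b_m)$ is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$m\le\frac2\theta\Big(b_m+\ln\frac{2SN}\delta\Big)$$
for all these actions and all $m$. The posterior mean of the worse outcome then satisfies
$$\bar p=\frac{c+b_m}{c|\mathcal O|+m}\ge\frac1D. \tag{5}$$

We need a standard tail bound. If $Y\sim\mathrm{Beta}(\alpha,\beta)$ has mean $\bar p$ and $0<u<\bar p$, then
$$\Pr(Y\le u)\le(eu/\bar p)^\alpha. \tag{6}$$
To verify it, write $Y=Y_1/(Y_1+Y_2)$ with independent Gamma variables of shapes $\alpha$ and $\beta$. Apply Markov's inequality to $\exp(\lambda(uY_2-(1-u)Y_1))$ with $\lambda=(\bar p-u)/(u(1-u))$. The resulting bound is $(u/\bar p)^\alpha((1-u)/(1-\bar p))^\beta$, and its second factor is at most $(1+\alpha/\beta)^\beta\le e^\alpha$.

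Suppose that at some query (5) holds and a state $s$ has fewer than $N$ actions. Set $u=(2NJ)^{-1/c}/(eD)$. Since $\alpha\ge c$, (6) shows that each sample at $s$ gives the worse outcome probability below $u$ with probability at most $1/(2NJ)$. With conditional probability at least $1/2$, all samples used at $(s,\tau)$ therefore give it probability at least $u$. In that case
$$\hat V_{\max}(s,\tau)-\hat V(s,\tau)\ge\Delta u .$$
All terms in (4) are nonnegative, so the top score is at least $\Delta u/(N+2)=\tau/H$.

Every state $s'$ has score at most $\tau/(|\mathcal A_{s'}|+2)$. A query with top score at least $\tau/H$ therefore selects a state holding fewer than $H$ actions. There can be at most $SH$ such queries.

Let $I_k=1$ if query $k$ has top score at least $\tau/H$, if (5) currently fails, or if every state already holds $N$ actions. Otherwise let $I_k=0$. Each $I_k$ has conditional mean at least $1/2$, so
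$$\Pr\Big(\sum_{k\le K}I_k\le SH\Big)\le e^{SH}\Big(\frac{1+e^{-1}}2\Big)^K\le e^{SH-K/4}\le\frac\delta2 .$$
If (5) always holds and some state still has fewer than $N$ actions after $K$ queries, then $\sum_{k\le K}I_k\le SH$. Adding the two failure probabilities proves (a).

(b) Take two equally likely start states $s,s'$, each with one initial action. There are two outcomes with the same successor, paying 0 and 1. The first $N$ actions at each state have success probabilities in $(1/4,1/3)$, except the $N$th at $s$, whose success probability is in $(2/3,3/4)$. Later actions repeat the first. This class has positive prior probability, and the argument applies to every member of it. Missing the exceptional action costs at least $1/6$.

The RL algorithm plays only the initial action at $s$, and cycles through the actions at $s'$. The human delays query $k$ until, given the data, the probability that any of ELI's samples at $s'$ has success probability above $1/2$ is at most $2^{-k-2}$. The posteriors concentrate, so each delay is finite almost surely. For any $K$, with probability at least $3/4$, the score of $s'$ is at least $1/(2(K+2))$ throughout the first $K$ queries.

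To obtain the exceptional action, ELI must select $s$ while it holds $N-1$ actions, of which $N-2$ have never been played. On the preceding event, all samples of these unplayed actions must then have failure probability at least $(N+1)/(2(K+2))$.

There is $\gamma=\gamma(c)>0$ such that the $\mathrm{Beta}(c,c)$ distribution function is at least $\gamma u^c$ for $u\in[0,1]$. Define $u$ and $K$ by
$$\gamma(N-2)u^c=(2+1/c)\ln N,\qquad K=\left\lfloor\frac{N+1}{2u}\right\rfloor-2 .$$
For large $N$ we have $u<1$, $K=\Theta(N^{1+1/c}/(\ln N)^{1/c})$ and $(N+1)/(2(K+2))\ge u$. At any one query, the required samples all reach $u$ with conditional probability at most
$$(1-\gamma u^c)^{N-2}\le N^{-2-1/c}.$$
The union bound over $K$ queries is below $1/4$ for large $N$, which proves (b). ∎

## 6 Conclusion

We have replaced an asymptotic non-starving guarantee with a finite-time comparison against the best allocation of human effort. A covering linear program gives the exact competitive ratio in every environment against reactive experts, and CPS attains it while learning the actions from episodes. We have also shown that the worst-case rate of ELI is superlinear in the number of actions needed per state, with exponent $1+1/c$.

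Some limits remain. The optimal ratio requires time to test actions between queries, and we have not optimized the number of episodes this takes. For a general penalty, our exact prices require exponential computation. For randomized selectors facing oblivious experts, we place the optimal ratio between $(1-\delta)\Pi^*_\phi$ and $\Gamma^*_\phi$. These bounds meet as $\delta\to0$ for the penalty $\phi_0$, and determining the ratio for every penalty is open.
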